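\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Optimality Gap of Diffusion HMM Filtering\\ Is Logarithmic in the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work examines how far the beliefs of networked agents running the diffusion hidden Markov model (HMM) filter can be from the centralized posterior. The known bound on the expected Kullback--Leibler divergence grows like $1/(1-\kappa)$, where $\kappa$ is the Dobrushin coefficient of the hidden chain. For a chain with $H$ states, we improve it to $(H-2)\log\frac{1}{1-\kappa}+C$, with $C$ independent of the chain, and show that the coefficient $H-2$ is optimal. The result follows from a spectral bound that holds for every ergodic chain and is attained up to an additive constant. We also show that the divergence is at most quadratic in the mixing rate of the network near full connectivity, and we extend the logarithmic bound to unbounded log-likelihoods. For identifiable states that change at a small rate $\epsilon$, and likelihoods weighted by the network size, the divergence is of exact order $\epsilon\log(1/\epsilon)$.
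\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} distributed filtering, agents track a hidden, time-varying state from private observations and from messages sent by their neighbors. The benchmark is the posterior of a fusion center that sees all observations. Kayaalp, Bordignon, Vlaski, Matta, and Sayed \cite{source} proposed the diffusion HMM strategy (DHS), which uses one exchange of beliefs per time step. Their main theorem states that the expected Kullback--Leibler (KL) divergence between the centralized posterior and the belief of any agent is asymptotically at most
\begin{equation}\label{eq:B}
B\triangleq\frac{2\sqrt K\gamma\lambda C_L}{1-\kappa}.
\end{equation}
Here $K$ is the number of agents, $\gamma$ is the weight given to the likelihoods, $\lambda$ measures the departure from the centralized configuration, $C_L$ bounds the log-likelihoods, and $\kappa$ is the Dobrushin coefficient of the hidden chain.

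The bound \eqref{eq:B} is linear in the mixing time $1/(1-\kappa)$, and it gives no information on ergodic chains with $\kappa=1$. The regime $\kappa\to1$ and the role of informative observations are left open in \cite{source}. We address both questions. The contributions are as follows.
\begin{itemize}
\item In Sec.~\ref{sec:upper}, we prove a bound that is logarithmic in the mixing time and holds for every ergodic chain. We also replace $B$ by $\min\{B,B^2/2\}$, and we treat unbounded log-likelihoods.
\item In Sec.~\ref{sec:lower}, we prove a matching lower bound. It holds on every network for every $\gamma\ge K$, except in the configuration that reproduces the centralized filter.
\item In Sec.~\ref{sec:slow}, we find the exact order at which the gap vanishes when all transitions are rare.
\end{itemize}

\section{Related Work}

\subsection{Distributed State Estimation}

DHS was introduced in \cite{short,source}. It was extended to controlled models in \cite{pomdp}, again under a Dobrushin condition and bounded log-likelihoods. To our knowledge, \eqref{eq:B} is the best available bound on its optimality gap.

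The proof of \eqref{eq:B} balances a per-step error against contraction of the KL divergence, as in the analysis of approximate filters by Boyen and Koller \cite{boyen}. Other robustness results for single-agent filters rely on Hilbert's projective metric or on related stability estimates \cite{atar,legland,chigansky,cohen}. Arguments of this kind divide a one-step error by a forgetting rate. Our logarithmic bound does not use contraction of the hidden chain. It combines a coupling of random walks on the network with the Markov chain tree theorem \cite{leighton,pitman}.

\subsection{Social Learning}

For a fixed state, the KL cost of decentralization is bounded in \cite{shahrampour}, and \cite{scala} computes the limiting ratio of the decentralized and centralized error probabilities in a Gaussian model. For a state that changes at a small rate $\epsilon$, the centralized error probability is of order $\epsilon\log(1/\epsilon)$ \cite{kz}. Adaptive social learning attains the same order \cite{khammassi}. That result concerns a different algorithm, and decisions rather than beliefs. For a single agent with Gaussian observations, \cite{wen} gives an approximate filter whose KL divergence from the posterior vanishes as $\epsilon\to0$, at a horizon of order $\log(1/\epsilon)$.

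\medskip
\noindent\textbf{Notation:} We write $D(\cdot\|\cdot)$ for the KL divergence, $\one$ for the all-ones vector, and $\propto$ for equality after normalization. Inequalities, exponentials, logarithms, and products of vectors are taken entrywise, as are inequalities between matrices. We set $\osc x\triangleq\max x-\min x$. For positive vectors, $h(\mu,\nu)\triangleq\osc(\log\mu-\log\nu)$ is Hilbert's projective distance.

\section{Problem Formulation}

The state $\theta_i^\circ$ is a Markov chain on a set $\Theta$ with $H\ge2$ elements. Its transition matrix $T$ has entries $T(\theta|\theta')$ and columns that sum to one. At time $i$, agent $k\in\{1,\dots,K\}$ observes $\xi_{k,i}$. We adopt the model of \cite{source}.

\begin{assumption}[{\bf Independent observations}]\label{as:ind}
Given the state sequence, the observations are independent across agents and time, and $\xi_{k,i}$ has likelihood $L_k(\cdot|\theta_i^\circ)$. All divergences $D(L_k(\cdot|\theta)\|L_k(\cdot|\theta'))$ are finite, so the likelihoods of each agent have a common support.
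\end{assumption}

\begin{assumption}[{\bf Combination matrix}]\label{as:net}
The matrix $A=[a_{\ell k}]$ is symmetric, doubly stochastic, and primitive.
\end{assumption}

\begin{assumption}[{\bf Initial priors}]\label{as:prior}
The law $\mu_0^\star$ of $\theta_0^\circ$ and the initial beliefs $\mu_{k,0}$ are strictly positive.
\end{assumption}

\subsection{Optimal Centralized Belief Recursion}

Let $\F_i$ collect all observations up to time $i$, and put $L(\xi_i|\theta)\triangleq\prod_kL_k(\xi_{k,i}|\theta)$. The conditional laws $\eta_i^\star$ and $\mu_i^\star$ of $\theta_i^\circ$ given $\F_{i-1}$ and $\F_i$, respectively, obey
\begin{equation}
\eta_i^\star=T\mu_{i-1}^\star,\qquad \mu_i^\star(\theta)\propto L(\xi_i|\theta)\,\eta_i^\star(\theta).
\end{equation}

\subsection{Diffusion HMM Filtering}

For a parameter $\gamma>0$, the DHS recursion of \cite{source} is
\begin{align}
\eta_{k,i}&=T\mu_{k,i-1} &&\text{(Evolve)},\\
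\psi_{k,i}(\theta)&\propto L_k(\xi_{k,i}|\theta)^\gamma\,\eta_{k,i}(\theta) &&\text{(Adapt)},\\
\mu_{k,i}(\theta)&\propto\textstyle\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k}} &&\text{(Combine)}.
\end{align}
Its posterior and prior risks are
\begin{equation}
J_{k,i}\triangleq\E D(\mu_i^\star\|\mu_{k,i}),\qquad \widetilde J_{k,i}\triangleq\E D(\eta_i^\star\|\eta_{k,i}).
\end{equation}

\section{Optimality Gap}

The following condition from \cite{source} is in force unless stated otherwise.

\begin{assumption}[{\bf Regularity condition}]\label{as:bdd}
On the common support, $|\log L_k(\xi|\theta)|\le C_L$ for all $k$ and $\theta$.
\end{assumption}

When it is dropped, we use $C_L'\triangleq\max_{k,\theta}\E[\osc\log L_k(\xi_{k,i}|\cdot)\mid\theta_i^\circ=\theta]$ instead. This constant is finite under Assumption~\ref{as:ind}, because a log-likelihood ratio with finite KL divergence is integrable. Under Assumption~\ref{as:bdd}, $C_L'\le2C_L$.

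\subsection{Transition and Network Models}

\begin{assumption}[{\bf Transition model}]\label{as:erg}
The matrix $T$ is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be the stationary law of $T$. Let $1,\tau_2,\dots,\tau_H$ be its eigenvalues, ordered so that $1>|\tau_2|\ge\dots\ge|\tau_H|$. The Dobrushin coefficient is
\[
\kappa\triangleq\max_{\theta',\theta''}\frac12\sum_\theta|T(\theta|\theta')-T(\theta|\theta'')|.
\]
It is known that $|\tau_j|\le\kappa$ for $j\ge2$ \cite{seneta} and that $D(T\mu\|T\nu)\le\kappa D(\mu\|\nu)$ \cite{polyanskiy}. The second fact gives $\widetilde J_{k,i}\le\kappa J_{k,i-1}$. Each upper bound below therefore holds for the prior risk with an extra factor $\kappa$.

Let $\rho_2$ be the second largest eigenvalue modulus of $A$, and let $\lambda\triangleq\max\{|1-K/\gamma|,\rho_2\}$. We need one more network parameter. A coupling $\Gamma$ assigns to each pair $(k,\ell)$ a joint law $\Gamma_{k\ell}$ whose marginals are columns $k$ and $\ell$ of $A$, and which is supported on the diagonal if $k=\ell$. It drives a Markov chain $(X_t,Y_t)$ of two walkers on the graph. Define
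\begin{equation}
M\triangleq\inf_\Gamma\max_{k,\ell}\sum_{t\ge1}\Pb(X_t\ne Y_t\mid X_0=k,Y_0=\ell),\qquad \Delta\triangleq4\gamma C_LM.
\end{equation}
Walkers that move independently until they meet have met by time $t$ with probability at least $[A^{2t}]_{k\ell}\ge1/K-\rho_2^{2t}$. Under a maximal coupling, they stay apart in a given step with probability at most $\sqrt{K/2}\,\rho_2$. Hence
\begin{equation}\label{eq:M}
M\le2K\Big\lceil\frac{\log(2K)}{1-\rho_2}\Big\rceil,\qquad\text{and}\qquad M\le\sqrt{2K}\rho_2\quad\text{if }\sqrt{2K}\rho_2\le1.
\end{equation}

\subsection{Disagreement with the Centralized Strategy}\label{sec:upper}

\begin{theorem}[{\bf Asymptotic bounds}]\label{th:main}
Under Assumptions \ref{as:ind}--\ref{as:erg}, the following hold for every $\gamma>0$ and every agent $k$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C_0$ such that
\begin{equation}\label{eq:main}
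\limsup_{i\to\infty}J_{k,i}\le\sum_{j=2}^{H-1}\log\frac1{1-|\tau_j|}+C,
\end{equation}
where $C\triangleq C_0H^3\big[(1+\gamma/K)\log H+\gamma C_L(1+M)\big]$ does not depend on $T$.
\item[(b)] If $\kappa<1$, then, with $B$ as in \eqref{eq:B},
\begin{equation}\label{eq:min}
\limsup_{i\to\infty}J_{k,i}\le\min\Big\{B,\ \frac{B^2}2,\ (H-2)\log\frac1{1-\kappa}+C\Big\}.
\end{equation}
\item[(c)] Without Assumption~\ref{as:bdd}, inequality \eqref{eq:main} holds with the sum extended to $j=H$ and with $C_L'$ in place of $C_L$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Some comments follow.
\begin{itemize}
\item \textbf{Ergodicity}: The bound \eqref{eq:min} never exceeds \eqref{eq:B}. With $H$, the network, and the likelihoods fixed, it is exponentially smaller as $\kappa\to1$. Moreover, \eqref{eq:main} covers ergodic chains with $\kappa=1$, such as a target performing a lazy random walk on a long path.
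\item \textbf{Binary states}: For $H=2$ the sum in \eqref{eq:main} is empty, so the risk is bounded uniformly over all ergodic transition models.
\item \textbf{Network connectivity}: For $\gamma=K$, the term $B^2/2$ is quadratic in $\rho_2$, whereas \eqref{eq:B} is linear. The quadratic order is exact. Take independent states and $A=\rho I+(1-\rho)\one\one^{\mathsf T}/K$. Then $\mu_{k,i}\propto\mu_i^\star e^{\rho g}$ with $g=K\log L_k(\xi_{k,i}|\cdot)-\log L(\xi_i|\cdot)$, so that $J_{k,i}=\frac{\rho^2}2\E\operatorname{Var}_{\mu_i^\star}(g)+O(\rho^3)$.
\item \textbf{Observation models}: Part (c) applies to Gaussian likelihoods, which Assumption~\ref{as:bdd} excludes.
\end{itemize}

\subsection{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}[{\bf Sharpness}]\label{th:lower}
Let $H\ge3$ and $\gamma\ge K$, and let $A$ satisfy Assumption~\ref{as:net} with $\lambda>0$. There are positive likelihoods on a binary alphabet, pairwise distinct at every agent, and a constant $C'$ such that the following hold for all agents and all positive priors.
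\begin{enumerate}
\item[(a)] For all real numbers $1>\tau_2\ge\dots\ge\tau_{H-1}\ge0$, there is an irreducible aperiodic $T$ with eigenvalues $1,\tau_2,\dots,\tau_{H-1},0$ for which
\[
\liminf_{i\to\infty}J_{k,i}\ge\sum_{j=2}^{H-1}\log\frac1{1-\tau_j}-C'.
\]
\item[(b)] For all small $\epsilon>0$, there is an irreducible aperiodic $T$ with $\kappa\le1-\epsilon$ for which
\[
\liminf_{i\to\infty}J_{k,i}\ge(H-2)\Big(\log\frac1\epsilon-\log\log\frac1\epsilon\Big)-C'.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For these likelihoods, Theorems~\ref{th:main} and \ref{th:lower} determine the worst-case gap:
\begin{equation}
\sup_{T:\ \kappa\le1-\epsilon}\ \limsup_{i\to\infty}J_{k,i}=(H-2+o(1))\log\frac1\epsilon\qquad(\epsilon\to0).
\end{equation}
Informative observations alone therefore do not keep the gap bounded. In the construction, geometric averaging favors a pair of rapidly alternating states over a persistent true state. If $H$ may grow like $1/\epsilon$, the same construction gives a risk of order $1/\epsilon$. A logarithmic bound must thus depend on $H$.

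\section{Slowly Varying States}\label{sec:slow}

The lower bound mixes fast and slow transitions. We now show that the gap is much smaller when all transitions are slow. Throughout this section $\gamma=K$. For a permutation $f$ of $\Theta$, let
\[
r_f\triangleq1-\min_\theta T(f(\theta)|\theta).
\]
When $f$ is the identity, $r_f$ is the largest probability of leaving a state.

\begin{theorem}[{\bf Uniform bound}]\label{th:uniform}
Let $\gamma=K$ and $\kappa<1$. Under Assumptions \ref{as:ind}--\ref{as:erg}, for every permutation $f$ and every agent $k$,
\begin{equation}\label{eq:uniform}
\limsup_{i\to\infty}J_{k,i}\le\frac{\Delta^2}4+\frac{2\log\big(1+r_f(e^{\Delta^2/8}-1)\big)}{1-\kappa}.
\end{equation}
For $H=2$, the limit superior is at most $\Delta^2/4+2(e^{\Delta^2/8}-1)$ for every such $T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:slow}.
\end{proof}

By \eqref{eq:M}, the binary bound is $O(\rho_2^2)$ uniformly in $T$. For the risk to vanish as transitions become rare, we use the informativeness of the observations.

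\begin{assumption}[{\bf Global identifiability}]\label{as:id}
For all $\theta\ne\theta'$, some agent $\ell$ has distinct laws $L_\ell(\cdot|\theta)$ and $L_\ell(\cdot|\theta')$.
\end{assumption}

\begin{theorem}[{\bf Rare transitions}]\label{th:rare}
Let $\gamma=K$ and $T=I+\epsilon Q$, where $Q$ is a fixed irreducible matrix with nonnegative off-diagonal entries and zero column sums. Under Assumptions \ref{as:ind}--\ref{as:bdd} and \ref{as:id}, there are $c_1,c_2>0$ such that, for all small $\epsilon$ and every agent $k$,
\[
\limsup_{i\to\infty}J_{k,i}\le c_2\,\epsilon\log(1/\epsilon).
\]
If some agent $\ell$ with $a_{\ell k}\ne1/K$ has an observation law that depends on the state, then also
\[
\liminf_{i\to\infty}J_{k,i}\ge c_1\,\epsilon\log(1/\epsilon).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:slow}.
\end{proof}

In this regime, \eqref{eq:B} is of order $1/\epsilon$ or infinite when $\lambda>0$. Theorem~\ref{th:rare} accounts for the vanishing risk that was observed numerically in \cite{source} for slowly changing binary states.

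\section{Concluding Remarks}

For a fixed number of states, the worst-case optimality gap of DHS is logarithmic in the mixing time, with leading coefficient $H-2$ when $\gamma\ge K$ and $\lambda>0$. For $\gamma=K$, identifiable states, and uniformly rare transitions, the gap vanishes at rate $\epsilon\log(1/\epsilon)$. The sharpness claims for \eqref{eq:main} concern its dependence on the transition model. We have not optimized the additive constant $C$, and we do not prove a matching lower bound for $\gamma<K$.

\appendices

\section{Auxiliary Lemmas}

We use two elementary properties of $h$. Applying the same nonnegative matrix without zero rows to both arguments does not increase it. For probability vectors, $|\log(\mu(\theta)/\nu(\theta))|\le h(\mu,\nu)$. Define
\[
\bar\mu_i\propto\prod_k\mu_{k,i}^{1/K},\qquad z_i\triangleq\frac\gamma K\log L(\xi_i|\cdot),\qquad\delta_i\triangleq\frac1K\sum_kh(\mu_{k,i},\bar\mu_i).
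\]
Then $\E\osc z_i\le\gamma C_L'$. Under Assumption~\ref{as:bdd}, $\osc z_i\le b\triangleq2\gamma C_L$.

\begin{lemma}[{\bf Agreement across agents}]\label{lem:agree}
Even without Assumption~\ref{as:bdd}, $\limsup_i\E h(\mu_{k,i},\mu_{\ell,i})\le2\gamma C_L'M$. With it, $h(\mu_{k,i},\mu_{\ell,i})\le\Delta+o(1)$ almost surely, where the $o(1)$ term is deterministic. The same bounds hold for $h(\mu_{k,i},\bar\mu_i)$.
\end{lemma}
\begin{proof}
Fix a coupling $\Gamma$ with finite expected meeting times. Up to an additive constant,
\[
\log\mu_{k,i}-\log\mu_{\ell,i}=\sum_{k'\ne\ell'}\Gamma_{k\ell}(k',\ell')(\log\psi_{k',i}-\log\psi_{\ell',i}).
\]
With $s_{k,i}=\osc\log L_k(\xi_{k,i}|\cdot)$, it follows that
\[
h(\mu_{k,i},\mu_{\ell,i})\le\sum_{k'\ne\ell'}\Gamma_{k\ell}(k',\ell')\big[h(\mu_{k',i-1},\mu_{\ell',i-1})+\gamma s_{k',i}+\gamma s_{\ell',i}\big].
\]
Under Assumption~\ref{as:bdd}, iteration bounds the left side by
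\[
4\gamma C_L\sum_{t=1}^i\Pb(X_t\ne Y_t)+\Pb(X_i\ne Y_i)\max_{k',\ell'}h(\mu_{k',0},\mu_{\ell',0}).
\]
In general, the same bound holds in expectation with $2\gamma C_L'$ in place of $4\gamma C_L$. Let $i\to\infty$ and optimize over $\Gamma$. Finally, $h(\mu_{k,i},\bar\mu_i)\le\frac1K\sum_\ell h(\mu_{k,i},\mu_{\ell,i})$.
\end{proof}

From now on, times are large and we omit the $o(1)$ term. Formally, one replaces $\Delta$ by $\Delta'>\Delta$ and lets $\Delta'\downarrow\Delta$ at the end. Put $R\triangleq\exp\min\{\Delta,\Delta^2/8\}$.

\begin{lemma}[{\bf Recursion for the average belief}]\label{lem:avg}
\leavevmode
\begin{enumerate}
\item[(i)] Even without Assumption~\ref{as:bdd}, $\bar\mu_i\ge e^{-\osc z_i-\delta_{i-1}}\,T\bar\mu_{i-1}$.
\item[(ii)] Under Assumption~\ref{as:bdd}, for every permutation $f$ there is an $\F_{i-1}$-measurable matrix $T_i$ such that
\[
\bar\mu_i\propto\diag(e^{z_i})\,T_i\,\bar\mu_{i-1},\qquad T\le T_i\le RT,\qquad T_i(f(\theta)|\theta)=T(f(\theta)|\theta)\quad\forall\theta.
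\]
In particular, the column sums of $T_i$ are at most $1+r_f(R-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d_k=\log\mu_{k,i-1}-\frac1K\sum_\ell\log\mu_{\ell,i-1}$, so that $\sum_kd_k=0$. Since $A$ is doubly stochastic, $\bar\mu_i\propto e^{z_i}u$, where
\[
u(\theta)=\prod_k\Big(\sum_{\theta'}T(\theta|\theta')\,\bar\mu_{i-1}(\theta')\,e^{d_k(\theta')-d_k(x)}\Big)^{1/K}.
\]
The value $u(\theta)$ does not depend on the choice of $x\in\Theta$. H\"older's inequality gives $u\ge T\bar\mu_{i-1}$. Bounding each exponent by $\osc d_k$ gives $u\le e^{\delta_{i-1}}T\bar\mu_{i-1}$. This proves (i).

For (ii), take $x=f^{-1}(\theta)$. The $K$ numbers $d_k(\theta')-d_k(x)$ have mean zero and, by Lemma~\ref{lem:agree}, lie in an interval of length $\Delta$. The average of their exponentials is at most $e^\Delta$, and at most $e^{\Delta^2/8}$ by Hoeffding's lemma. The arithmetic--geometric mean inequality and the lower bound on $u$ then give
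\[
u(\theta)=T(\theta|x)\bar\mu_{i-1}(x)+R_\theta\sum_{\theta'\ne x}T(\theta|\theta')\bar\mu_{i-1}(\theta')
\]
for some $R_\theta\in[1,R]$. These coefficients define row $\theta$ of $T_i$.
\end{proof}

\begin{lemma}[{\bf Divergence inequalities}]\label{lem:kl}
Let all distributions below be strictly positive.
\begin{enumerate}
\item[(i)] If $q'\propto qe^g$, then $D(p\|q')\le D(p\|q)+\osc g$ and $\sqrt{D(p\|q')}\le\sqrt{D(p\|q)}+\osc g/\sqrt8$.
\item[(ii)] If $\eta$ is $\F_{i-1}$-measurable and $\nu\propto L(\xi_i|\cdot)\eta$, then $\E D(\mu_i^\star\|\nu)\le\E D(\eta_i^\star\|\eta)$.
\item[(iii)] If $\nu_{i-1}$ is $\F_{i-1}$-measurable and $\nu_i\propto\diag(L(\xi_i|\cdot))T_i\nu_{i-1}$, then
\[
\E D(\mu_i^\star\|\nu_i)\le\kappa\,\E D(\mu_{i-1}^\star\|\nu_{i-1})+\log(1+r_f(R-1)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), we have
\begin{equation}\label{eq:tilt}
D(p\|q')-D(p\|q)=\log\E_qe^g-\E_pg\le\osc g.
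\end{equation}
By Hoeffding's lemma and Pinsker's inequality, the difference is also at most $(\osc g)^2/8+\osc g\,\sqrt{D(p\|q)/2}$. Completing the square proves (i).

For (ii), condition on $\F_{i-1}$. The joint laws $\eta_i^\star(\theta)L(\xi|\theta)$ and $\eta(\theta)L(\xi|\theta)$ have divergence $D(\eta_i^\star\|\eta)$. By the chain rule, this is at least the expected divergence between their posteriors.

For (iii), the normalization of $T_i\nu_{i-1}$ is entrywise at least $T\nu_{i-1}/(1+r_f(R-1))$. Apply (ii) and then the contraction of $D$ under $T$.
\end{proof}

The last lemma uses the Markov chain tree theorem \cite{leighton,pitman} in the following form. Let $P$ be an irreducible transition matrix with stationary law $\pi$ and eigenvalues $1,\sigma_2,\dots,\sigma_H$. Let each state $x\ne\theta$ independently draw an arrow to a state with law $P(\cdot|x)$. Then the arrows form a spanning tree directed toward $\theta$ with probability
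\begin{equation}\label{eq:tree}
w(\theta)=\pi(\theta)\prod_{j=2}^H(1-\sigma_j).
\end{equation}
Indeed, $w$ is proportional to $\pi$, and the numbers $w(\theta)$ are the principal minors of order $H-1$ of $I-P$, whose sum is the displayed product.

\begin{lemma}[{\bf Short transitions}]\label{lem:tree}
Let $n=H^3$, $c_H=H^{-n-3}$, $\Lambda=\prod_{j=2}^H(1-|\tau_j|)$, and $r=H(1-|\tau_H|)$.
\begin{enumerate}
\item[(i)] For all $x,\theta$, we have $T^n(\theta|x)\ge c_H\pi(\theta)\Lambda$.
\item[(ii)] If $r\le1/4$, there is a permutation $f$ with $r_f\le r$. Moreover, for all $\theta$ and all $x\ne y$,
\[
T^n(\theta|x)+T^n(\theta|y)\ge c_H\pi(\theta)\Lambda/r.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ map each state to a most likely successor, so that $T(f(x)|x)\ge1/H$. The state $x'=f^n(x)$ lies on a cycle of $f$. Let $N\le H^2$ be a multiple of the length of that cycle, and set $P=T^N$ and $G=\sum_{j=0}^{H-1}P^j$. For $0\le j<H$ we have $n-Nj\ge H$, and hence $f^{n-Nj}(x)=x'$. Thus $T^n(\theta|x)\ge H^{-n}P^j(\theta|x')$. Averaging over $j$ gives
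\begin{equation}\label{eq:TG}
T^n(\theta|x)\ge H^{-n-1}G(\theta|x').
\end{equation}
The matrix $P$ is irreducible by Assumption~\ref{as:erg}. By \eqref{eq:tree}, $w(\theta)=\pi(\theta)\prod_{j\ge2}|1-\tau_j^N|\ge\pi(\theta)\Lambda$. A tree contains a path from $x'$ to $\theta$ with fewer than $H$ edges, so $w(\theta)\le G(\theta|x')$. This proves (i).

For (ii), draw a random map $F$ with independent values $F(x)\sim T(\cdot|x)$. By multilinearity, $\det T$ is the expected determinant of the zero-one matrix of $F$. Therefore
\[
\Pb(F\text{ is a permutation})\ge|\det T|\ge|\tau_H|^{H-1}\ge1-r.
\]
Given the other values, at most one value of $F(x)$ makes $F$ a permutation. Hence $T(f(x)|x)\ge1-r$ for all $x$. If $f$ were not injective, $F$ would fail to be injective with probability at least $(1-r)^2>r$. So $f$ is a permutation.

The states $x'=f^n(x)$ and $y'=f^n(y)$ are now distinct. Take $N$ to be the product of their cycle lengths. Then $1-P(x'|x')$ and $1-P(y'|y')$ are at most $Nr$. If $\theta\in\{x',y'\}$, the claim follows from \eqref{eq:TG}, since $G(\theta|\theta)\ge1\ge\Lambda/r$.

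Otherwise, in every tree directed toward $\theta$, either the path from $x'$ avoids $y'$ or the path from $y'$ avoids $x'$. The arrow at the avoided state is independent of that path and must not be a loop. Consequently,
\[
\pi(\theta)\Lambda\le w(\theta)\le Nr\,[G(\theta|x')+G(\theta|y')].
\]
Together with \eqref{eq:TG}, this proves (ii).
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We keep the notation of Lemma~\ref{lem:tree}. Since $\mu_i^\star$ is the posterior,
\begin{equation}\label{eq:ce}
J_{k,i}=\E\log\frac{\mu_i^\star(\theta_i^\circ)}{\mu_{k,i}(\theta_i^\circ)}\le\E\log\frac1{\bar\mu_i(\theta_i^\circ)}+\E h(\mu_{k,i},\bar\mu_i).
\end{equation}
Also, $\E\log(1/\pi(\theta_i^\circ))$ converges to the entropy of $\pi$, which is at most $\log H$.

\subsection{Part (c)}

Apply Lemma~\ref{lem:avg}(i) $n$ times and then Lemma~\ref{lem:tree}(i). For every $\theta$,
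\begin{equation}\label{eq:crude}
\log\frac1{\bar\mu_i(\theta)}\le\log\frac1{c_H\pi(\theta)\Lambda}+\sum_{t=i-n+1}^i(\osc z_t+\delta_{t-1}).
\end{equation}
By Lemma~\ref{lem:agree}, the mean of the sum is asymptotically at most $n\gamma C_L'(1+2M)$. Substitution into \eqref{eq:ce} proves (c).

\subsection{Part (a)}

We must remove the term $j=H$. Let $\Xi=H^3[\log H+\gamma C_L(1+M)]$. Write $u\succeq v$ if $u\ge e^{-O(\Xi)}v$, where the implied constant is absolute. Set
\[
m_0=\lfloor1/(nHRr)\rfloor.
\]
If $m_0=0$, then $1-|\tau_H|\succeq1$ and (a) follows from (c). So let $m_0\ge1$. Then $r\le1/4$. Take the permutation $f$ from Lemma~\ref{lem:tree}(ii) and the corresponding matrices $T_t$ from Lemma~\ref{lem:avg}(ii). Note that
\begin{equation}\label{eq:window}
(1+HRr)^{m_0n}\le e,\qquad(1-r)^{m_0n}\ge\tfrac12.
\end{equation}

Condition on the state sequence. Let $m$ be the largest integer in $[0,m_0]$ such that $\theta_t^\circ=f(\theta_{t-1}^\circ)$ for $i-mn<t\le i$. We claim that
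\begin{equation}\label{eq:claim}
\E\Big[\log\frac1{\bar\mu_i(\theta_i^\circ)}\,\Big|\,\text{states}\Big]\le\log\frac1{\max\{m,1\}\,\pi(\theta_i^\circ)\Lambda}+O(\Xi)+\frac\gamma K(1+\log H).
\end{equation}
For $m=0$ this follows from \eqref{eq:crude}. Steps 1--3 prove it for $m\ge1$.

\emph{Step 1: Fluctuations of the likelihoods.} Call a sequence $(o_t)$ on $[i-mn,i]$ an orbit if $o_t=f(o_{t-1})$. There are $H$ orbits, distinct orbits never meet, and the true sequence is one of them. Define
\[
S=\max_{o}\ \max_{i-mn\le t\le i-n}\ \sum_{s=t+1}^{i-n}\big(z_s(o_s)-z_s(\theta_s^\circ)\big)\ge0.
\]
For a fixed orbit, the ratios $L(\xi_s|o_s)/L(\xi_s|\theta_s^\circ)$ are independent with mean one. Their partial products, taken backward in time, form a nonnegative martingale. The maximal inequality and a union bound give $\Pb(S>\gamma u/K\mid\text{states})\le He^{-u}$. Therefore
\begin{equation}\label{eq:S}
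\E[S\mid\text{states}]\le(\gamma/K)(1+\log H).
\end{equation}

\emph{Step 2: The normalizing constant.} Define
\[
U_{i-mn}=\bar\mu_{i-mn},\qquad U_t=\diag\big(e^{z_t-z_t(\theta_t^\circ)}\big)T_tU_{t-1},\qquad Z=\sum_\theta U_i(\theta).
\]
Then $\bar\mu_i=U_i/Z$. Let $o$ be the orbit through a maximizer of $U_{i-n}$. Let $t_*\ge i-mn$ be the smallest time such that $o_t$ maximizes $U_t$ for all $t\in[t_*,i-n]$.

In each row of $T_t$, one entry is at most $1$ and the others are at most $Rr$. Hence
\begin{equation}\label{eq:row}
U_t(\theta)\le e^{z_t(\theta)-z_t(\theta_t^\circ)}(1+HRr)\max U_{t-1}.
\end{equation}
Apply \eqref{eq:row} along $o$ up to time $i-n$, and to all states in the last $n$ steps. With \eqref{eq:window}, this gives $Z\le He^{nb+1+S}U_t(o_t)$ for $t\in[t_*,i-n]$. That is,
\begin{equation}\label{eq:Z}
U_t(o_t)\succeq e^{-S}Z\qquad(t_*\le t\le i-n).
\end{equation}

\emph{Step 3: The weight of the true state.} Expand $U_i(\theta_i^\circ)$ as a sum over state paths. Fix $t\in[i-mn,i-n]$ and a state $x$. The paths that visit $x$ at time $t$ and agree with the true sequence on $[t+n,i]$ contribute at least
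\begin{equation}\label{eq:inject}
\tfrac12e^{-nb}\,U_t(x)\,T^n(\theta_{t+n}^\circ|x).
\end{equation}
The states $\theta_{t+n}^\circ$ and $\theta_i^\circ$ lie on the same cycle of $f$, and $\pi(f(\theta))\ge(1-r)\pi(\theta)$. Hence $\pi(\theta_{t+n}^\circ)\ge\pi(\theta_i^\circ)/2$. We now show, in three cases, that
\begin{equation}\label{eq:goal}
U_i(\theta_i^\circ)\succeq m\,\pi(\theta_i^\circ)\,\Lambda\,e^{-S}Z.
\end{equation}
\begin{itemize}
\item \emph{The orbit $o$ is the true sequence.} Then $U_i(\theta_i^\circ)\ge\frac12U_{i-n}(o_{i-n})\succeq e^{-S}Z$. This suffices, because $m\Lambda\le mr\le1$.
\item \emph{The orbit $o$ is not the true sequence, and $t_*=i-mn$.} Use \eqref{eq:inject} with $t=i-jn$ and $x=o_t$, for $j=1,\dots,m$. These $m$ families of paths are disjoint, since in family $j$ the time $i-jn$ is the last time of the form $i-j'n$ at which the path differs from the truth. Summing, and using Lemma~\ref{lem:tree}(i) and \eqref{eq:Z}, gives \eqref{eq:goal}.
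\item \emph{We have $t_*>i-mn$.} Let $y$ maximize $U_{t_*-1}$. Then $y\ne o_{t_*-1}$, so $f(y)\ne o_{t_*}$. By \eqref{eq:row},
\[
U_{t_*}(f(y))\ge e^{-b}(1-r)\max U_{t_*-1}\succeq U_{t_*}(o_{t_*}).
\]
Use \eqref{eq:inject} at $t=t_*$ for the two states $f(y)$ and $o_{t_*}$. Lemma~\ref{lem:tree}(ii), inequality \eqref{eq:Z}, and $1/r\ge m$ give \eqref{eq:goal}.
\end{itemize}
Inequalities \eqref{eq:S} and \eqref{eq:goal} prove \eqref{eq:claim}.

\emph{Step 4: Averaging over the states.} For $j\le m_0$, a union bound gives $\Pb(m<j)\le jnr\le j/m_0$. Therefore
\[
\E\log\frac{m_0}{\max\{m,1\}}=\sum_{j=2}^{m_0}\Pb(m<j)\log\frac j{j-1}\le2.
\]
Moreover, $1/m_0\le2nHRr$ and $\log R\le\Delta=O(\Xi)$. From \eqref{eq:ce} and \eqref{eq:claim} we obtain
\[
\limsup_{i\to\infty}J_{k,i}\le\log\frac r\Lambda+O(\Xi)+\frac\gamma K(1+\log H).
\]
Since $r/\Lambda=H\prod_{j=2}^{H-1}(1-|\tau_j|)^{-1}$, this is \eqref{eq:main}.

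\subsection{Part (b)}

The third term in \eqref{eq:min} follows from (a) and $|\tau_j|\le\kappa$. The first term is the bound of \cite{source}. We obtain it together with the second.

Let $\hat\eta\propto\prod_\ell\eta_{\ell,i}^{a_{\ell k}}$, let $\hat\mu\propto L(\xi_i|\cdot)\hat\eta$, and let $J_i=\max_kJ_{k,i}$. The normalizing constant of $\hat\eta$ is at most one, so $D(\eta_i^\star\|\hat\eta)\le\sum_\ell a_{\ell k}D(\eta_i^\star\|\eta_{\ell,i})$. Lemma~\ref{lem:kl}(ii) then gives $\E D(\mu_i^\star\|\hat\mu)\le\kappa J_{i-1}$.

Next, $\mu_{k,i}\propto\hat\mu e^g$ with $g=\sum_\ell(\gamma a_{\ell k}-1)\log L_\ell(\xi_{\ell,i}|\cdot)$, and
\[
\osc g\le2C_L\sum_\ell|\gamma a_{\ell k}-1|\le2C_L\sqrt K\,\|\gamma A-\one\one^{\mathsf T}\|_2=(1-\kappa)B.
\]
Lemma~\ref{lem:kl}(i) and Minkowski's inequality yield
\[
J_i\le\kappa J_{i-1}+(1-\kappa)B,\qquad\sqrt{J_i}\le\sqrt{\kappa J_{i-1}}+(1-\kappa)B/\sqrt8.
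\]
Thus $\limsup_iJ_i$ is at most $B$, and at most $(1+\sqrt\kappa)^2B^2/8\le B^2/2$. \qed

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

\noindent\textbf{The transition model}: Let $d=H-2$ and $\Theta=\{+,-,1,\dots,d\}$. The pair $\{+,-\}$ forms level $0$, and state $j$ forms level $j$. Let $\nu$ be uniform on level $0$.

Given $p_1,\dots,p_d\in(0,1]$, the kernel $T_0$ moves from level $j-1$ to level $j$ with probability $p_j$ and otherwise stays at its level. Level $d$ is absorbing. Whenever the chain stays at level $0$, its sign is redrawn from $\nu$. For $\epsilon\in(0,1)$, add resets by setting
\[
T=(1-\epsilon)T_0+\epsilon\nu\one^{\mathsf T}.
\]
This kernel is irreducible and aperiodic, and $\kappa\le1-\epsilon$. The matrix $T_0$ is block triangular, and $T$ acts as $(1-\epsilon)T_0$ on zero-sum vectors. The eigenvalues of $T$ are therefore $1$, $0$, and $(1-\epsilon)(1-p_j)$ for $j=1,\dots,d$.

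In stationarity, the time since the last reset is less than $t$ with probability at most $\epsilon t$. The time that $T_0$ needs to reach level $d$ from level $0$ has mean $\sum_j1/p_j$. Hence
\begin{equation}\label{eq:pid}
\pi(d)\ge1-\epsilon\sum_j1/p_j.
\end{equation}

\noindent\textbf{The likelihoods}: If $\rho_2>0$, label the agents so that row $1$ of $A$ is not uniform. Observations lie in $\{-1,1\}$. As reference likelihoods, take $L_1(\xi|\pm)=e^{\pm\xi}/(2\cosh1)$, and let all others equal $1/2$. For every observation vector and every $j\ge1$, they satisfy
\[
\frac{\frac12\sum_{\theta\in\{+,-\}}\prod_\ell L_\ell(\xi_\ell|\theta)^{\gamma a_{\ell k}}}{\prod_\ell L_\ell(\xi_\ell|j)^{\gamma a_{\ell k}}}=e^{G_k},\qquad G_k\triangleq\log\cosh(\gamma a_{1k})-\gamma a_{1k}\log\cosh1.
\]
The function $\log\cosh$ is strictly convex and vanishes at zero. Therefore
\[
g\triangleq\frac1K\sum_kG_k\ge\log\cosh\frac\gamma K-\frac\gamma K\log\cosh1\ge0.
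\]
The first inequality is strict if $\rho_2>0$, and the second is strict if $\gamma>K$. Since $\lambda>0$, we have $g>0$.

Now perturb each log-likelihood by at most $g/(8\gamma)$, so that the likelihoods of each agent become pairwise distinct. The ratio above remains at least $e^{G_k-g/4}$.

\medskip
\noindent\textbf{The beliefs}: Let $y_{k,i}(j)=\mu_{k,i}(j)/\mu_{k,i}(\{+,-\})$ for $j\ge1$, and let $y_{k,i}(0)=1$. The evolve step gives $\eta_{\ell,i}(+)=\eta_{\ell,i}(-)$ and
\[
\frac{\eta_{\ell,i}(j)}{\eta_{\ell,i}(\{+,-\})}\le\frac{y_{\ell,i-1}(j)+p_jy_{\ell,i-1}(j-1)}{1-p_1}.
\]
Suppose that $1-p_1\ge e^{-g/4}$. Then, for every observation sequence,
\[
y_{k,i}(j)\le e^{-G_k+g/2}\prod_\ell\big(y_{\ell,i-1}(j)+p_jy_{\ell,i-1}(j-1)\big)^{a_{\ell k}}.
\]
The numbers $g-G_k$ sum to zero. By Assumption~\ref{as:net}, there is a vector $v$ with $v_k-(Av)_k=g-G_k$ and $\min v=0$. Put $Y_i(j)=\max_ke^{-v_k}y_{k,i}(j)$. Then $Y_i(0)=1$ and
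\[
Y_i(j)\le e^{-g/2}\big(Y_{i-1}(j)+p_jY_{i-1}(j-1)\big).
\]
With $s=e^{g/2}-1$, induction on $j$ gives $Y_i(d)\le\prod_j(p_j/s)+o(1)$, uniformly over the observations. Also, $\mu_{k,i}(d)\le e^{\max v}Y_i(d)$. The conditional entropy of $\theta_i^\circ$ is at most $\log H$, so the identity in \eqref{eq:ce} yields
\begin{equation}\label{eq:lb}
\liminf_{i\to\infty}J_{k,i}\ge\pi(d)\sum_{j=1}^d\log\frac s{p_j}-\max v-\log H.
\end{equation}

\noindent\textbf{Choice of parameters}: For (a), set $1-p_j=\tau_{j+1}/(1-\epsilon)$ with $\epsilon<1-\tau_2$. This gives the required eigenvalues. If $\tau_2<e^{-g/4}$, the sum in the claim is bounded by a constant, and $J_{k,i}\ge0$ suffices. Otherwise \eqref{eq:lb} applies. As $\epsilon\to0$, we have $p_j\to1-\tau_{j+1}$, and $\pi(d)\to1$ by \eqref{eq:pid}. A small enough $\epsilon$ proves (a).

For (b), take $p_j=\epsilon\log(1/\epsilon)$. Then $\pi(d)\ge1-d/\log(1/\epsilon)$, and \eqref{eq:lb} gives the claim. \qed

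To justify the comment after the theorem, note that $g$, $s$, and $v$ do not depend on $H$. Take all $p_j$ equal to a small constant $p<s$, and let $d=\lfloor p/(2\epsilon)\rfloor$. Then $\pi(d)\ge1/2$, and the right side of \eqref{eq:lb} is of order $1/\epsilon$.

\section{Proofs of Theorems \ref{th:uniform} and \ref{th:rare}}\label{app:slow}

Since $\gamma=K$, we have $e^{z_i}=L(\xi_i|\cdot)$.

\subsection{Proof of Theorem \ref{th:uniform}}

Lemma~\ref{lem:kl}(iii) with $\nu_i=\bar\mu_i$ gives
\[
\limsup_{i\to\infty}\E D(\mu_i^\star\|\bar\mu_i)\le\frac{\log(1+r_f(R-1))}{1-\kappa}.
\]
Lemmas~\ref{lem:agree} and \ref{lem:kl}(i) give $D(\mu_i^\star\|\mu_{k,i})\le2D(\mu_i^\star\|\bar\mu_i)+\Delta^2/4$. This proves \eqref{eq:uniform}.

For $H=2$, let $p$ and $q$ be the two switching probabilities, so that $\kappa=|1-p-q|$. Let $f$ be the identity if $p+q\le1$ and the swap otherwise. In both cases $r_f\le1-\kappa$, and $\log(1+u)\le u$ completes the proof. \qed

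\subsection{Upper Bound in Theorem \ref{th:rare}}

Write $\mathcal L=\log(1/\epsilon)$. The constants $c>0$ and those in $O(\cdot)$ may change from line to line, but they do not depend on $\epsilon$ or $i$. Let $f$ be the identity, so that $r_f=O(\epsilon)$. By Assumption~\ref{as:id},
\[
\beta\triangleq\max_{\theta\ne\theta'}\int\sqrt{L(\xi|\theta)L(\xi|\theta')}\,d\xi<1.
\]
Choose an integer $m=O(\mathcal L)$ with $m\ge2H$ and $\beta^{m/2}\le\epsilon^{H+2}$.

\emph{Step 1: A comparison filter.} Set $\nu_{i-2m}=\mu_{i-2m}^\star$ and $\nu_t\propto\diag(L(\xi_t|\cdot))T_t\nu_{t-1}$, with the same matrices $T_t$ that drive $\bar\mu_t$. Lemma~\ref{lem:kl} gives
\begin{equation}\label{eq:compare}
\E D(\mu_i^\star\|\bar\mu_i)\le2m\log(1+r_f(R-1))+\E h(\nu_i,\bar\mu_i)=O(\epsilon\mathcal L)+\E h(\nu_i,\bar\mu_i).
\end{equation}
The distance $h(\nu_t,\bar\mu_t)$ does not increase with $t$. By irreducibility, all entries of $T^H$ are at least $c\epsilon^H$. Since the likelihood ratios are bounded and $T\le T_t\le RT$, the same holds for the entries of $\nu_i$ and $\bar\mu_i$. So $h(\nu_i,\bar\mu_i)=O(\mathcal L)$ always.

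\emph{Step 2: Forgetting.} Split the last $2m$ steps into two blocks of length $m$. Suppose that the true state equals $\vartheta$ throughout a block $t+1,\dots,t+m$. Give a path $(x_0,\dots,x_m)$ the weight
\[
\prod_{j=1}^mT_{t+j}(x_j|x_{j-1})\frac{L(\xi_{t+j}|x_j)}{L(\xi_{t+j}|\vartheta)}.
\]
Let $\Omega(y|x)$ be the total weight of the paths from $x$ to $y$. Up to normalization, the block multiplies both filters by $\Omega$. The paths that reach $\vartheta$ in the first $H$ steps and stay there until the last $H$ steps show that $\Omega(y|x)\ge c\epsilon^{2H}$.

Call a path stray if $x_j=\vartheta$ for at most $m/2$ indices $j\ge1$. Let $\Sigma$ be the total weight of the stray paths. Bound the diagonal entries of $T_{t+j}$ by $1$ and the others by $Rr_f$. Subadditivity of the square root gives, conditionally on the states and on the earlier observations,
\[
\E\sqrt\Sigma\le H\big(1+H\sqrt{Rr_f}\big)^m\beta^{m/2}\le2H\epsilon^{H+2}.
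\]
By Markov's inequality, $\Sigma\le\epsilon^{2H+2}$ with conditional probability at least $1-2H\epsilon$. Call a block good if the state is constant on it and this bound holds. In a good block, stray paths carry at most a fraction $\epsilon$ of each entry of $\Omega$.

Any two non-stray paths visit $\vartheta$ at a common time. Exchange their tails at the first such time, as in the argument of Karlin and McGregor \cite{karlin}. This operation is injective and preserves the product of the weights. In a good block, therefore,
\[
(1-\epsilon)^2\,\Omega(y|x)\,\Omega(y'|x')\le\Omega(y'|x)\,\Omega(y|x').
\]
Multiplying by $\nu_t(x)\bar\mu_t(x')$ and summing over $x,x'$ gives $h(\nu_{t+m},\bar\mu_{t+m})\le-2\log(1-\epsilon)$.

Given the past, a block fails to be good with probability at most $mr_f+2H\epsilon=O(\epsilon\mathcal L)$. Both blocks fail with probability $O(\epsilon^2\mathcal L^2)$. Hence $\E h(\nu_i,\bar\mu_i)=O(\epsilon+\epsilon^2\mathcal L^3)=O(\epsilon)$. By \eqref{eq:compare}, $\E D(\mu_i^\star\|\bar\mu_i)=O(\epsilon\mathcal L)$.

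\emph{Step 3: Individual agents.} Let $\hat\theta$ maximize $\mu_i^\star$, and put $\alpha=1-\mu_i^\star(\hat\theta)$ and $\bar\alpha=1-\bar\mu_i(\hat\theta)$. The mean $\E\alpha$ is the optimal error probability. It is at most the error probability of the maximum-likelihood rule that treats the state as constant over the last $m$ steps. The Bhattacharyya bound gives $\E\alpha\le mr_f+H\beta^m=O(\epsilon\mathcal L)$.

The standard inequality
\begin{equation}\label{eq:hell}
D(p\|q)\ge\sum_\theta\big(\sqrt{p(\theta)}-\sqrt{q(\theta)}\big)^2
\end{equation}
implies $\bar\alpha\le2\alpha+2D(\mu_i^\star\|\bar\mu_i)$. By Lemma~\ref{lem:agree}, $\mu_{k,i}\propto\bar\mu_ie^g$ for some $g$ with $g(\hat\theta)=0$ and $|g|\le\Delta$. The identity in \eqref{eq:tilt} then gives
\[
D(\mu_i^\star\|\mu_{k,i})\le D(\mu_i^\star\|\bar\mu_i)+(e^\Delta-1)\bar\alpha+\Delta\alpha.
\]
Each term on the right has mean $O(\epsilon\mathcal L)$. \qed

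\subsection{Lower Bound in Theorem \ref{th:rare}}

Let $\ell$ be the agent in the statement. Since $Q$ is irreducible, there are states $x\ne y$ with $Q(y|x)>0$ and $L_\ell(\cdot|x)\ne L_\ell(\cdot|y)$. Put $s(\theta)=\log(\mu_{k,i}(\theta)/\mu_i^\star(\theta))$. Then $s(x)-s(y)=W+V$, where $V$ is $\F_{i-1}$-measurable and
\[
W=\sum_{\ell'}(Ka_{\ell'k}-1)\log\frac{L_{\ell'}(\xi_{\ell',i}|x)}{L_{\ell'}(\xi_{\ell',i}|y)}.
\]
Under each value of $\theta_i^\circ$, the variable $W$ is a sum of independent bounded terms, and the term $\ell'=\ell$ is not constant. Its conditional law does not depend on $\epsilon$ or on $\F_{i-1}$. The function $u\mapsto\E[\min\{1,(W+u)^2\}\mid\theta_i^\circ]$ is thus continuous and positive, and it tends to $1$ as $|u|\to\infty$. So it is at least some $c>0$.

By \eqref{eq:hell} and $\mu_i^\star\ge e^{-b}\eta_i^\star$,
\[
D(\mu_i^\star\|\mu_{k,i})\ge\sum_{\theta\in\{x,y\}}\mu_i^\star(\theta)\big(1-e^{s(\theta)/2}\big)^2\ge c\min\{\eta_i^\star(x),\eta_i^\star(y)\}\min\{1,(W+V)^2\}.
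\]
Hence $J_{k,i}\ge c\,\E\min\{\eta_i^\star(x),\eta_i^\star(y)\}$.

We bound the last expectation by a detection-delay argument, in the spirit of \cite{kz}. Let $m'=\lfloor\mathcal L/(2b)\rfloor$. Since the minimum is concave, conditioning also on $\theta_{i-m'}^\circ$ can only decrease the expectation. Given $\F_{i-1}$ and $\theta_{i-m'}^\circ=x$, the odds of $\theta_i^\circ=y$ against $\theta_i^\circ=x$ are at most
\[
e^{bm'}\frac{m'r_f}{(1-r_f)^{m'}}=O(\sqrt\epsilon\,\mathcal L),
\]
which is less than $1$ for small $\epsilon$. On that event, the minimum is the conditional probability of $y$. Therefore
\[
\E\min\{\eta_i^\star(x),\eta_i^\star(y)\}\ge\Pb(\theta_{i-m'}^\circ=x,\ \theta_i^\circ=y)\ge\Pb(\theta_{i-m'}^\circ=x)\,m'\epsilon\,Q(y|x)(1-r_f)^{m'-1}.
\]
The stationary law $\pi$ does not depend on $\epsilon$, so the right side is at least $c\,\epsilon\mathcal L$ for large $i$. \qed

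\end{document}
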